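\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{properties}{Properties}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{The Zero-Delay Rate-Distortion Function of\\ Heavy-Tailed Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the compression, without delay, of sources that have both memory and heavy tails. Codes have variable length, may use shared randomness, and act on many independent copies of the source. For every random walk in $\Reals^d$ whose step $Z$ has a finite logarithmic moment, we show that the optimal rate is the minimum of $I(Z;Z+E)$ over the independent errors $E$ that meet the distortion constraint. This holds at all distortion levels and for every lower semicontinuous coercive loss, including the one that defines the ``strength'' of the error. For symmetric $\alpha$-stable steps with $\alpha<2$ under a strength constraint, the stable test channel is strictly suboptimal, although it is optimal for memoryless sources. For a finely sampled L\'evy process with a logarithmic moment, the rate per unit time is the minimum of a generalized Fisher information. For autoregressive sources, we show that a similar formula is exact below a positive distortion threshold in two cases: innovations with bounded logarithmic derivatives under absolute error, and Cauchy innovations under the Cauchy strength. For scalar symmetric $\alpha$-stable innovations under their own strength, we find the first two terms at high rate.
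\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} 1973, Gorbunov and Pinsker~\cite{GP73} asked how much information is needed to reproduce a process when the reproduction may not depend on the future. The answer, now called the nonanticipative or sequential rate-distortion function, limits the performance of real-time coding and of control over a communication link~\cite{TSM,KH}. It has been evaluated for Gauss--Markov sources under quadratic distortion~\cite{GP74,TSM,Tanaka}, and for the binary symmetric Markov chain~\cite{SKC}.

Many signals that must be tracked in real time are far from Gaussian. The weights of a neural network during training, for example, have been modeled as a process driven by $\alpha$-stable noise~\cite{Simsekli}. For \emph{memoryless} heavy-tailed sources, a counterpart of the Gaussian theory is available. It rests on the strength of a random variable, introduced by Fahs and Abou-Faycal~\cite{FAF}. Verd\'u~\cite{Verdu} for $\alpha=1$, and Ezzeddine, Fahs and Abou-Faycal~\cite{EFA} for all $\alpha$, showed that a scalar symmetric stable source of strength $s$ needs rate $\log(s/D)$ for an error of strength $D\le s$. The optimal error is itself stable. Other memoryless sources are studied under the Cauchy strength in~\cite{CauchyFid}.

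What happens when the source has memory and delay is not allowed? For $X_t=aX_{t-1}+Z_t$, the two halves of the Gaussian argument no longer meet:
\begin{itemize}
\item[1-] If $Z_t$ is stable of strength $s\ge D$, the test channel of~\cite{EFA} can be applied to the prediction error. This achieves
\begin{equation}\label{eq:naive}
\frac1\alpha\log\left(|a|^\alpha+\frac{s^\alpha}{D^\alpha}\right),
\end{equation}
which is optimal for $\alpha=2$.
\item[2-] The converse of Kostina and Hassibi~\cite{KH} for non-Gaussian innovations uses the entropy power inequality. For mean square error $D^2$ it reads $\frac12\log(a^2+N(Z)/D^2)$, where $N$ is the entropy power. It is accurate at high resolution. For a random walk with discrete steps it is zero, and for a finely sampled stable motion its value per unit time tends to zero.
\end{itemize}
We know of no exact evaluation for a general class of non-Gaussian real-valued sources with memory. This paper makes four contributions:
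\begin{itemize}
\item First, we determine the zero-delay rate-distortion function of every random walk with a logarithmic moment, at every distortion level and for a general loss on the error. It is the value of a single-letter convex program. The step need not have a density, a symmetry or a mean.
\item Second, we show that for a symmetric stable walk with $\alpha<2$, the rate~\eqref{eq:naive} is strictly too large at every distortion.
\item Third, we pass to L\'evy processes. For stable motion, this gives an operational meaning to the $\alpha$-Fisher information of~\cite{FAF}.
\item Finally, for autoregressive sources with innovations of finite entropy, we give a converse that strengthens the scalar bound of~\cite{KH}. It is exact at all sufficiently small distortions for a class of smooth innovations under absolute error, and for the Cauchy--Markov source under the Cauchy strength. For every $\alpha<2$, we also find the high-rate correction that replaces the one in~\eqref{eq:naive}.
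\end{itemize}

Several ingredients have precedents. The telescoping of entropies in our converse is that of~\cite{TSM,KH}, and convexity of a one-step information cost in the posterior is used in dynamic rational inattention~\cite{MX}. The minimum of $I(Z;Z+E)$ is familiar as an additive upper bound on rate-distortion functions~\cite{Zamir} and as a worst-noise problem~\cite{DC}. The output property of our code parallels Burke's theorem for queues~\cite{Burke}, and the code is implemented with the lemma of Li and El Gamal~\cite{LEG}.

Section~\ref{sc:pre} sets up the problem. Random walks, L\'evy processes and autoregressive sources are treated in Sections~\ref{sc:rw}, \ref{sc:levy} and~\ref{sc:ar}, and Section~\ref{sc:concl} concludes. Standard facts are collected in Appendix~\ref{app:prop}, and most proofs are in Appendices~\ref{app:lem} and~\ref{app:proofs}.

{\bf\em Notations:} Logarithms are natural. We write $h$ for differential entropy, $\KL$ for relative entropy and $\hat u(\omega)=\int e^{i\omega x}u(x)\,dx$. A law and its density share a symbol. The constants $C$, $C'$ may change from line to line.

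\section{Preliminaries}\label{sc:pre}

\subsection{Stable Distributions and Strength}
For $0<\alpha<2$, let $f$ be the Symmetric $\alpha$-Stable (S$\alpha$S) density with $\hat f(\omega)=e^{-|\omega|^\alpha/\alpha}$. Its L\'evy density is $\ell(y)=\pi^{-1}\Gamma(\alpha)\sin(\pi\alpha/2)|y|^{-1-\alpha}$. Put
\[
f_D(x)=\frac1D f\Big(\frac xD\Big),\qquad \rho_\alpha(x)=\log\frac{f(0)}{f(x)},\qquad c_\alpha=\int f\rho_\alpha .
\]
\begin{definition}[Strength~\cite{FAF,EFA}]
The strength of a real random variable $E$ is $s_\alpha(E)=\inf\{s>0:\E\rho_\alpha(E/s)\le c_\alpha\}$.
\end{definition}
Thus $f_D$ has strength $D$, and $s_\alpha(E)\le D$ if and only if $\E\rho_\alpha(E/D)\le c_\alpha$. For $\alpha=1$, we have $\rho_1(x)=\log(1+x^2)$ and $c_1=\log4$.

\subsection{Sources and Zero-Delay Codes}
The source takes values in $\Reals^d$ and obeys
\begin{equation}\label{eq:source}
X_0=0,\qquad X_t=AX_{t-1}+Z_t .
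\end{equation}
Throughout, $A$ is invertible and the $Z_t$ are independent copies of a vector $Z$ with $\E\log(1+\|Z\|)<\infty$.

A \emph{loss} is a lower semicontinuous function $\rho:\Reals^d\to[0,\infty]$ that is coercive, meaning that $\rho(x)\to\infty$ as $\|x\|\to\infty$. Given a finite level $c>\inf\rho$, let
\[
\cP=\Big\{\text{laws } p:\int\rho\,dp\le c\Big\}.
\]
This set is nonempty, convex and weakly compact. The \emph{strength constraint} $D$ is the case $\rho=\rho_\alpha(\cdot/D)$, $c=c_\alpha$.

\begin{definition}
A zero-delay code acts on $n$ independent copies $\mathbf X_t=(X_{t,1},\dots,X_{t,n})$ of the source. The encoder and the decoder share a random element $U$ independent of the source. At time $t$, the encoder sends a binary word $M_t$ that depends on $(U,\mathbf X_1,\dots,\mathbf X_t)$. The word belongs to a prefix-free set determined by $\cF_{t-1}$, where $\cF_t=(U,M_1,\dots,M_t)$. The decoder then outputs $\hat{\mathbf X}_t$ as a function of $\cF_t$. The rate and the distortion are
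\[
\limsup_{T\to\infty}\frac{\log2}{nT}\sum_{t=1}^T\E|M_t|
\qquad\text{and}\qquad
\limsup_{T\to\infty}\frac1{nT}\sum_{t=1}^T\sum_{i=1}^n\E\rho(X_{t,i}-\hat X_{t,i}).
\]
Let $R_n$ be the infimum of the rates of codes with distortion at most $c$. The \emph{zero-delay rate-distortion function} is $R=\inf_nR_n$.
\end{definition}

Our results are expressed through
\begin{equation}\label{eq:Psi}
\Phi(p)=I(Z;AE+Z),\qquad F(p)=\log|\det A|+\Phi(p),\qquad \Psi=\min_{p\in\cP}F(p),
\end{equation}
where $E\sim p$ is independent of $Z$. The minimum is attained, by Property~\ref{pr:info}-1. When the entropies are finite, $F(p)=h(AE+Z)-h(E)$.

\section{The Rate-Distortion Function of Random Walks}\label{sc:rw}

\subsection{The Main Result}
\begin{theorem}[Random walks]\label{th:rw}
Let $A=I$. For every step law with $\E\log(1+\|Z\|)<\infty$, every loss and every level,
\begin{equation}\label{eq:main}
R=\min\big\{I(Z;Z+E):\ E\text{ independent of }Z,\ \E\rho(E)\le c\big\}.
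\end{equation}
If this value is finite, then for every $n\ge1$,
\begin{equation}\label{eq:finite}
R\le R_n\le R+\frac{\log(1+nR)+4}{n}.
\end{equation}
The upper bound is achieved by a code that meets the rate bound at each time, and the distortion constraint for each sample. The increments of its reproduction are independent copies of $Z$.
\end{theorem}

The code rests on a resampling step. Suppose that the error at time $t-1$ has law $p$. After the next step of the walk, the encoder faces $W=E+Z$. It splits $W$ again as $W=E'+V$, drawing $(E',V)$ from the conditional law of $(E,Z)$ given their sum, and conveys $V$. The new error has law $p$, and the cost is $I(V;W)=I(Z;Z+E)$. For a memoryless source, a test channel with an independent error exists only if $p$ is a convolution factor of the source law. For a random walk, the law to be encoded always has $p$ as a factor.

We state the construction for general $A$. Call $p$ \emph{admissible} if $AE+Z$ has the law of $V+E'$, for some $V$ independent of $E'\sim p$.

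\begin{lemma}\label{lem:code}
If $p\in\cP$ is admissible and $r=I(V;V+E')$ is finite, then $R_n\le r+[\log(1+nr)+4]/n$.
\end{lemma}
\begin{proof}
Include in $U$ a vector $\mathbf E_0\sim p^{\otimes n}$ and set $\hat{\mathbf X}_0=-\mathbf E_0$. Suppose that $\mathbf E_{t-1}=\mathbf X_{t-1}-\hat{\mathbf X}_{t-1}$ has law $p^{\otimes n}$. The encoder knows $\mathbf W_t=A\mathbf E_{t-1}+\mathbf Z_t$, which consists of $n$ independent copies of $V+E'$. By Property~\ref{pr:info}-3, with a fresh part of $U$, it can convey $\mathbf V_t$ such that $(\mathbf V_t,\mathbf W_t)$ consists of $n$ independent copies of $(V,V+E')$. This takes at most $nr+\log(1+nr)+4$ nats on average. The decoder sets $\hat{\mathbf X}_t=A\hat{\mathbf X}_{t-1}+\mathbf V_t$. Then $\mathbf E_t=\mathbf W_t-\mathbf V_t$ has law $p^{\otimes n}$ and is independent of $\mathbf V_t$. By induction, $\mathbf E_t,\mathbf V_1,\dots,\mathbf V_t$ are independent.
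\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rw}]
When $A=I$, every $p$ is admissible, with $V$ distributed as $Z$ and $r=\Phi(p)$. Apply Lemma~\ref{lem:code} to a minimizer. The converse $R_n\ge\Psi$ is Lemma~\ref{lem:conv} in Appendix~\ref{app:lem}.
\end{proof}

\begin{remark}
The nonanticipative function of~\cite{GP73}, taken as the infimum of $\limsup_T\frac1TI(X^T;\hat X^T)$ over causal reproductions meeting the constraint, also equals~\eqref{eq:main}. The proof of Lemma~\ref{lem:conv} applies with $\cF_t=\hat X^t$, since the right sides of~\eqref{eq:c1} then sum to at most $I(X^T;\hat X^T)$. In the other direction, the construction above gives $I(X^T;\hat X^T)\le I(E_0,Z^T;V^T)=T\Phi(p)$.
\end{remark}

\begin{remark}
Consider the plant $S_{t+1}=S_t+C_t+Z_{t+1}$, where $S_0=0$ and the decoder chooses the control $C_t$. With $\hat X_t=-\sum_{k\le t}C_k$, we have $S_{t+1}=X_t-\hat X_t+Z_{t+1}$. Hence, for a loss $g$ on the state, the optimal trade-off between rate and cost is~\eqref{eq:main} with $\rho(e)=\E g(e+Z)$.
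\end{remark}

\subsection{Stable Random Walks}
For Gaussian steps and quadratic loss, the minimizer in~\eqref{eq:main} is Gaussian, and we recover the formula of~\cite{GP74}. The stable analogue fails.

\begin{theorem}[The stable test channel is suboptimal]\label{th:strict}
Let $d=1$, $A=1$ and $0<\alpha<2$, and let $Z$ be S$\alpha$S of strength $s$. Under any strength constraint $D>0$,
\[
R<\frac1\alpha\log\Big(1+\frac{s^\alpha}{D^\alpha}\Big).
\]
\end{theorem}

Intuitively, a large error made on a memoryless source can be forgotten. On a random walk it must be corrected later, so it pays to make large errors rarer.

\section{Extension to L\'evy Processes}\label{sc:levy}

Let $L$ be a L\'evy process in $\Reals^d$ with Gaussian covariance $\Sigma$ and L\'evy measure $\nu$. Write $p_y$ for the translate of $p$ by $y$, and define
\begin{equation}\label{eq:J}
J(p)=\frac12\,\mathcal I_\Sigma(p)+\int\KL(p_y\|p)\,\nu(dy).
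\end{equation}
Here $\mathcal I_\Sigma(p)=\sup_\varphi\int\big(2\,\mathrm{div}(\Sigma^{1/2}\varphi)-\|\varphi\|^2\big)dp$, the supremum being over smooth compactly supported vector fields. For a smooth positive density, this is the Fisher information $\int p\,\|\Sigma^{1/2}\nabla\log p\|^2$.

\begin{theorem}[L\'evy processes]\label{th:levy}
Assume that $\int_{\|y\|>1}\log\|y\|\,\nu(dy)<\infty$. Let $R^{(\tau)}$ be the zero-delay rate-distortion function of the samples $(L_{\tau t})_{t\ge1}$, with distortion measured at the sampling instants. For every loss and level,
\[
\lim_{\tau\to0}\frac{R^{(\tau)}}{\tau}=\min_{p\in\cP}J(p).
\]
Moreover, $J(p)=\lim_{\tau\to0}\tau^{-1}I(L_\tau;L_\tau+E)$ for every law $p$ of $E$.
\end{theorem}

For example, the least Fisher information of a law on $[-D,D]$ is $\pi^2/D^2$~\cite{Huber}. Tracking standard Brownian motion with peak error $D$ therefore costs $\pi^2/(2D^2)$ nats per unit time. For stable motion, the last statement of the theorem identifies $J$, up to normalization, with the $\alpha$-Fisher information of~\cite{FAF}.

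\begin{corollary}[Stable motion]\label{cor:flight}
Let $L$ be scalar S$\alpha$S motion with $0<\alpha<2$ and $s_\alpha(L_1)=s$. Under the strength constraint $D$, the limiting rate per unit time is $\theta_\alpha(s/D)^\alpha$, where
\[
\theta_\alpha=\min_{p:\ s_\alpha(p)\le1}\int\KL(p_y\|p)\,\ell(y)\,dy .
\]
One has $0<\theta_\alpha<1/\alpha$, and $\theta_1<0.91$. A stable error gives the constant $1/\alpha$.
\end{corollary}

\section{Extension to Autoregressive Sources}\label{sc:ar}

\subsection{The Rate-Distortion Function at Small Distortion}
When $A\ne I$, admissibility is no longer automatic. We use two conditions:
\begin{itemize}
\item[(H)] $Z$ has a density with finite entropy, and $\log(1+\|x\|)\le C(1+\rho(x))$.
\item[(S)] $Z$ has a positive density $f_Z$ of class $C^{2d}$, with $|\partial^\beta f_Z|\le Cf_Z$ for all $|\beta|\le2d$.
\end{itemize}
Condition (S) holds when $Z$ has independent S$\alpha$S components with $\alpha<2$, or Student or logistic ones. It makes $\log f_Z$ Lipschitz, so $f_Z$ is bounded and $h(Z)$ is finite.

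\begin{theorem}[Autoregressive sources]\label{th:ar}
Under (H), the source~\eqref{eq:source} satisfies
\begin{equation}\label{eq:ar}
R\ \ge\ \log|\det A|+\min_{p\in\cP}I(Z;AE+Z).
\end{equation}
In each of the following cases there is $D_0>0$, depending on $A$ and on the law of $Z$, such that equality holds for all $0<D\le D_0$, together with~\eqref{eq:finite}:
\begin{enumerate}
\item $Z$ satisfies (S), the loss is $\|x\|_1$ and the level is $D$;
\item $d=1$, $Z$ is centered Cauchy, and the constraint is the strength constraint $D$ with $\alpha=1$.
\end{enumerate}
\end{theorem}

For $d=1$ and quadratic loss, applying the entropy power inequality to a minimizer turns~\eqref{eq:ar} into the bound of~\cite{KH}. That step is strict unless $Z$ is Gaussian.

\subsection{Stable Innovations at High Rate}
Let $\Lambda(y)=\KL(f(\cdot-y)\|f)$.

\begin{theorem}[High rate]\label{th:hr}
Let $X_t=aX_{t-1}+Z_t$ with $a\ne0$, where $Z$ is S$\alpha$S of strength $s$ and $0<\alpha<2$. Under the strength constraint $D\to0$,
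\[
R=\log\frac sD+\beta_\alpha\Big|\frac{aD}{s}\Big|^\alpha+o(D^\alpha),
\qquad \beta_\alpha=\int\big(1-e^{-\Lambda(y)}\big)\ell(y)\,dy<\frac1\alpha .
\]
\end{theorem}

The rate~\eqref{eq:naive} has the same expansion with $1/\alpha$ in place of $\beta_\alpha$. For Cauchy innovations, $\Lambda(y)=\log(1+y^2/4)$ and $\beta_1=1/2$. The excess over the memoryless rate is then asymptotically half of that of the stable test channel. In general, the two terms are achieved by a tempered stable error.

\section{Conclusion}\label{sc:concl}
For a random walk with a logarithmic moment, the zero-delay rate is the least mutual information between one step and that step corrupted by an allowed error. The same expression gives the rate of finely sampled L\'evy processes and, at small distortion, of two classes of autoregressive sources. When $A\neq I$, we have not determined the rate at large distortion, and for $\alpha\ne1$ under the strength constraint we have only its first two terms. Fixed-length codes and codes without shared randomness were not considered.

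\appendices
\section{Some Properties of Stable Laws and of Information Measures}\label{app:prop}

\begin{properties}[\cite{Zol,Sato}]\label{pr:stable}
\leavevmode
\begin{enumerate}
\item The density $f$ is even, positive, smooth and decreasing in $|x|$. It satisfies $f(x)/\ell(x)\to1$ as $|x|\to\infty$, and $|f^{(j)}(x)|\le C_j(1+|x|)^{-j}f(x)$.
\item Consequently, $f(x-y)\le C(1+|y|)^{1+\alpha}f(x)$ and $\Lambda(y)\le C\min\{y^2,\log(2+|y|)\}$. Also $D^{-\alpha}f_D\le C\ell$, and $D^{-\alpha}f_D\to\ell$ pointwise as $D\to0$.
\item The functions $x\rho_\alpha'(x)$ and $x^2\rho_\alpha''(x)$ are bounded, and $\int x\rho_\alpha'f=1$. Hence $|\log(f_\Delta/f_D)|\le C|\log(\Delta/D)|$ and $\KL(f_\Delta\|f_D)\le C\log^2(\Delta/D)$.
\item Let $g$ be bounded, continuous and $C^2$ near $0$, and let $L$ be a L\'evy process. Then $\E g(L_\tau)=g(0)+O(\tau)$. If $g(0)=0$ and $\nabla g(0)=0$, then $\tau^{-1}\E g(L_\tau)\to\frac12\mathrm{tr}(\Sigma\nabla^2g(0))+\int g\,d\nu$.
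\end{enumerate}
\end{properties}

\begin{properties}[\cite{PW,LEG}]\label{pr:info}
\leavevmode
\begin{enumerate}
\item Mutual information is convex in the channel and weakly lower semicontinuous in the joint law. Hence $\Phi$ is convex and weakly lower semicontinuous. By data processing, it does not increase when $p$ is convolved with another law.
\item If $Y$ has a density on $\Reals^k$, then $h(Y)\le C_k+(k+1)\E\log(1+\|Y\|)$.
\item Let $(V,W)$ be random vectors with $I=I(V;W)<\infty$. Using shared randomness independent of $W$, an encoder that observes $W$ can send a prefix-free word from which both parties obtain $V$, with the prescribed joint law. The mean length is at most $I_2+\log_2(1+I_2)+5$ bits, where $I_2=I/\log2$. This is at most $I+\log(1+I)+4$ nats.
\end{enumerate}
\end{properties}

\section{The Converse and the Optimal Error Law}\label{app:lem}

\begin{lemma}\label{lem:conv}
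If $A=I$, or if (H) holds, then $R_n\ge\Psi$ for every $n$.
\end{lemma}
\begin{proof}
Fix a code with finite rate and distortion at most $c$. If $A=I$, let $\mathbf G$ consist of $n$ independent vectors of law $\gamma=\mathcal N(0,\sigma^2I)$, independent of everything else. Otherwise, let $\mathbf G=0$ and $\gamma=\delta_0$. In both cases $\mathbf Y_t=\mathbf X_t+\mathbf G$ obeys $\mathbf Y_{t+1}=A\mathbf Y_t+\mathbf Z_{t+1}$, and $h(\mathbf Y_t)$ is finite for $t\ge1$. The conditional entropies below are finite as well, because $H(M_1,\dots,M_t|U)<\infty$.

The prefix condition gives
\begin{equation}\label{eq:c1}
\E|M_t|\log2\ \ge\ H(M_t|\cF_{t-1})\ \ge\ h(\mathbf Y_t|\cF_{t-1})-h(\mathbf Y_t|\cF_t).
\end{equation}
Let $p_{t,i}$ be the law of $X_{t,i}-\hat X_{t,i}$. Since $\mathbf Z_{t+1}$ is independent of $(\mathbf Y_t,\cF_t)$,
\begin{align}
h(\mathbf Y_{t+1}|\cF_t)-h(\mathbf Y_t|\cF_t)-n\log|\det A|
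&=I(\mathbf Z_{t+1};\mathbf Y_{t+1},\cF_t)\notag\\
&\ge I(\mathbf Z_{t+1};\mathbf Y_{t+1}-A\hat{\mathbf X}_t)\label{eq:c2}\\
&\ge\sum_{i=1}^n\Phi(p_{t,i}*\gamma),\label{eq:c3}
\end{align}
where~\eqref{eq:c2} is data processing, and~\eqref{eq:c3} holds because the $n$ components of $\mathbf Z_{t+1}$ are independent. Let $\bar p_T$ be the average of the $p_{t,i}$ over $t\le T$ and $i\le n$. Summing~\eqref{eq:c1}, regrouping, and using the convexity of $\Phi$, we get
\begin{equation}\label{eq:c4}
\frac{\log2}{nT}\sum_{t=1}^T\E|M_t|\ \ge\ F(\bar p_T*\gamma)+\frac{h(\mathbf Y_1)-h(\mathbf Y_{T+1}|\cF_T)}{nT}.
\end{equation}

We next bound the terminal entropy by Property~\ref{pr:info}-2. If $A=I$, then
\[
\E\log(1+\|X_T\|)\le\log T+\E\max_{t\le T}\log(1+\|Z_t\|)=o(T),
\]
so $h(\mathbf Y_{T+1}|\cF_T)\le h(\mathbf Y_{T+1})=o(T)$. Under (H), the distortion constraint provides a sequence of times $T\to\infty$ along which $\sum_i\int\rho\,dp_{T,i}$ is bounded. Along it, $h(\mathbf Y_{T+1}|\cF_T)\le h\big(A(\mathbf X_T-\hat{\mathbf X}_T)+\mathbf Z_{T+1}\big)\le C$.

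By coercivity, the $\bar p_T$ are tight. Along a further subsequence, which does not depend on $\sigma$, they converge to some $p\in\cP$. By~\eqref{eq:c4} and lower semicontinuity, the rate is at least $F(p*\gamma)$. If $A=I$, let $\sigma\to0$ and use lower semicontinuity again. In both cases, the rate is at least $F(p)\ge\Psi$.
\end{proof}

The next lemma uses the majorization behind the Blahut--Arimoto algorithm~\cite{Blahut}.

\begin{lemma}\label{lem:gibbs}
Assume (S), and let $\rho$ be $\|\cdot\|_1$ or a strength loss. Let $p$ be a minimizer in~\eqref{eq:Psi}, let $q$ be the density of $AE+Z$, and put $w(e)=\exp\E\log q(Ae+Z)$. For $\kappa\ge0$, let $p^{(\kappa)}$ be the density proportional to $we^{-\kappa\rho}$. Then $p=p^{(\kappa)}$, where $\kappa$ is the least value for which $p^{(\kappa)}\in\cP$. Moreover, every $p'\in\cP$ of finite entropy satisfies
\begin{equation}\label{eq:maj}
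F(p')\le\int p'\log\frac{p'}{w},\qquad\text{with equality for }p'=p .
\end{equation}
\end{lemma}
\begin{proof}
The set $\cP$ contains bounded densities, so $\Psi<\infty$. Since $h(q)$ and $\Phi(p)$ are finite, $p$ has a density of finite entropy. As $\log f_Z$ is Lipschitz, $q$ is bounded and $q\ge f_Z/C$. So $w$ is positive, continuous and bounded. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
w(e)\le\E\,q(Ae+Z),
\end{equation}
so $w$ is integrable. If $q'$ corresponds to $p'$, then $h(q')\le-\int q'\log q=-\int p'\log w$, which gives~\eqref{eq:maj}.

The mean of $\rho$ under $p^{(\kappa)}$ is a continuous nonincreasing function of $\kappa$ with values in $[0,\infty]$, and it tends to $0$. So the least feasible $\kappa$ exists, and $\kappa\int\rho\,p^{(\kappa)}=\kappa c\ge\kappa\int\rho\,p$. Therefore
\[
F(p)=\int p\log\frac pw\ \ge\ \KL(p\|p^{(\kappa)})+\int p^{(\kappa)}\log\frac{p^{(\kappa)}}w\ \ge\ \KL(p\|p^{(\kappa)})+F(p^{(\kappa)}).
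\]
The minimality of $p$ forces $p=p^{(\kappa)}$.
\end{proof}

\begin{lemma}\label{lem:tails}
Let $d=1$, $A=a$ and $Z\sim f$, under the strength constraint $D\to0$. With the notation of Lemma~\ref{lem:gibbs}, we have $\kappa\to1$. Let $g$ be the density proportional to $f_D^\kappa$, so that $p=gw/\int gw$. For fixed $\varepsilon,m\in(0,\alpha)$ and all small $D$,
\[
w(0)\ge\frac1C,\qquad \int gw=w(0)+o(1),\qquad w(e)\le C(1+|e|)^{-1-\alpha+\varepsilon},\qquad \int|e|^mg(e)\,de\le CD^m .
\]
\end{lemma}
\begin{proof}
The feasible laws for $D\le1$ form a tight family. So $f/C\le q\le C$ and $|q'|\le Cq$, uniformly in $D$. Hence $w\le C$, $w(0)\ge1/C$, and $\log w$ is uniformly Lipschitz.

Fix $\kappa'>1/(1+\alpha)$. Under $p^{(\kappa')}$, the variable $E/D$ has density proportional to $f(u)^{\kappa'}w(Du)/w(0)$. By dominated convergence, the mean of $\rho_\alpha(E/D)$ tends to $\int f^{\kappa'}\rho_\alpha/\int f^{\kappa'}$. This limit is strictly decreasing in $\kappa'$ and equals $c_\alpha$ at $\kappa'=1$. Thus $\kappa\to1$. The moment bound follows by scaling, and it implies $\int gw=w(0)+o(1)$.

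Finally, $p\le Cg\le C|e|^{-1-\alpha+\varepsilon}$ for $|e|\ge1$. Splitting a convolution at $|x|/2$ shows that $q$, and then $q*f$, are at most $C(1+|x|)^{-1-\alpha+\varepsilon}$. Now use~\eqref{eq:jensen}.
\end{proof}

\section{Proofs of Theorems 2, 3, 4 and 5}\label{app:proofs}

\subsection{Proof of Theorem~\ref{th:strict}}
We have $F(f_\Delta)=\alpha^{-1}\log(1+s^\alpha/\Delta^\alpha)$. By Theorem~\ref{th:rw}, it suffices to show that $f_D$ is not a minimizer. Suppose that it is. Then $q$ is stable, and hence comparable to $(1+|x|)^{-1-\alpha}$. Since
\[
\big|\log(1+|e+Z|)-\log(1+|e|)\big|\le\log(1+|Z|),
\]
the function $w$ is comparable to $(1+|e|)^{-1-\alpha}$, and so to $f_D$. Lemma~\ref{lem:gibbs} then forces $\kappa=0$, so $w$ is a multiple of $f_D$. For $\Delta<D$, inequality~\eqref{eq:maj} becomes
\[
F(f_\Delta)\le F(f_D)+\KL(f_\Delta\|f_D)=F(f_D)+O\big((D-\Delta)^2\big).
\]
This is impossible, because $\Delta\mapsto F(f_\Delta)$ has a negative derivative at $D$.\hfill$\square$

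\subsection{Proof of Theorem~\ref{th:levy}}
The assumption on $\nu$ gives $\E\log(1+\|L_\tau\|)<\infty$~\cite[Theorem 25.3]{Sato}. So $R^{(\tau)}=\min_\cP\Phi_\tau$, where $\Phi_\tau(p)=I(L_\tau;L_\tau+E)$.

\emph{Step 1: the limit.} For independent $Z_1,Z_2,E$ with sum $S$,
\[
I(Z_1+Z_2;S)=I(Z_1;Z_1+E)+I(Z_2;S),\qquad 0\le I(Z_2;S)\le I(Z_2;Z_2+E).
\]
Thus $\Phi_\tau$ is nondecreasing and subadditive in $\tau$, and $\Phi_\sigma\le\lceil\sigma/\tau\rceil\Phi_\tau$. It follows that $\Phi_\tau/\tau\to J^*:=\sup_\sigma\Phi_\sigma/\sigma$ as $\tau\to0$, and that $R^{(\tau)}/\tau\le\inf_\cP J^*$.

Take $\tau\to0$ along a sequence that realizes $\liminf R^{(\tau)}/\tau$, and along which minimizers $p^\tau$ converge to some $p\in\cP$. For each $\sigma$,
\[
\Phi_\sigma(p)\le\liminf\Phi_\sigma(p^\tau)\le\sigma\liminf R^{(\tau)}/\tau .
\]
Hence $R^{(\tau)}/\tau\to\min_\cP J^*$. It remains to prove that $J^*=J$.

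\emph{Step 2: smoothing.} Both functionals are lower semicontinuous, and neither increases under convolution. The value of each at $p$ is therefore the limit of its values at $p*k_\varepsilon$, where $k_\varepsilon(x)\propto(\varepsilon^2+\|x\|^2)^{-d}$ and $\varepsilon\to0$. So we may assume that $p$ is such a convolution. Then $p$ is smooth, positive and bounded, the derivatives of $\log p$ are bounded, and $|\log p(x+y)-\log p(x)|\le C\log(2+\|y\|)$.

\emph{Step 3: $J^*\ge J$.} Put $r_x(y)=p(x-y)/p(x)$ and $\psi(r)=r\log r-r+1$. Then
\[
\Phi_\tau(p)=\int p(x)\Big[\E\psi\big(r_x(L_\tau)\big)-\psi\big(\E r_x(L_\tau)\big)\Big]dx,
\]
and the bracket is nonnegative. For fixed $x$, Property~\ref{pr:stable}-4 shows that its second term is $O(\tau^2)$. It also shows that the first term, divided by $\tau$, tends to $\frac12\|\Sigma^{1/2}\nabla\log p(x)\|^2+\int\psi(r_x(y))\,\nu(dy)$. Fatou's lemma gives the claim.

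\emph{Step 4: $J^*\le J$.} The function $K(y)=\KL(p_y\|p)$ is $C^2$, nonnegative and at most $C\log(2+\|y\|)$. It vanishes at $0$, and $\mathrm{tr}(\Sigma\nabla^2K(0))=\mathcal I_\Sigma(p)$. Taking $p$ as a reference output law gives $\Phi_\tau(p)\le\E K(L_\tau)$.

Let $L'$ be $L$ with its jumps larger than $m>1$ removed. These jumps are independent of $L'$, and $\log(1+\|\cdot\|)$ is subadditive. So, for small $\tau$,
\[
\E K(L_\tau)\le\E K(L'_\tau)+C\tau\int_{\|y\|>m}\log(2+\|y\|)\,\nu(dy),
\]
with $C$ independent of $m$. Since $\E\|L'_\tau\|^2=O(\tau)$ and $K(y)=o(\|y\|^2)$ at infinity, Property~\ref{pr:stable}-4 extends to $K$ and $L'$ by truncation. Thus $\limsup\tau^{-1}\E K(L'_\tau)\le J(p)$. Let $m\to\infty$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:flight}}
Take $\nu=\ell(y)\,dy$, which corresponds to $s=1$. The formula follows from Theorem~\ref{th:levy}, because $J$ is linear in $\nu$ and $J(p)s_\alpha(p)^\alpha$ is invariant under dilations of $p$. No law is invariant under a nonzero translation, so $\theta_\alpha>0$. Also,
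\begin{equation}\label{eq:Jf}
\int\Lambda\ell=J(f)=\lim_{\tau\to0}\frac{\log(1+\tau)}{\alpha\tau}=\frac1\alpha .
\end{equation}

Let $\mathcal Gu(x)=\frac12\int[u(x+y)+u(x-y)-2u(x)]\ell(y)\,dy$. By Fubini's theorem, $J(p)=-\int p\,\mathcal G\log p$ whenever $\log p$ has a bounded second derivative and increments at most $C\log(2+|y|)$. Take a smooth bump $\chi\ge0$ supported in $[r,\infty)$, and set $m=\int f\chi>0$, $v=m-\chi$ and $p=f(1+\varepsilon v)$. At $\varepsilon=0$,
\[
\frac{dJ}{d\varepsilon}=-\int v\,(f\,\mathcal G\log f+\mathcal Gf)\le Cm,
\qquad
\frac{d\log s_\alpha}{d\varepsilon}=\int fv\rho_\alpha\le-m\big(\rho_\alpha(r)-c_\alpha\big).
\]
The first bound holds, with $C$ independent of $r$, because $\mathcal G\log f$ and $\mathcal Gf/f=-(xf)'/(\alpha f)$ are bounded. The second identity uses $\int x\rho_\alpha'f=1$. For large $r$, the product $Js_\alpha^\alpha$ therefore decreases, and $\theta_\alpha<1/\alpha$.

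For $\alpha=1$, take $p=\frac2\pi(1+x^2)^{-2}$. Since $\mathcal G\log(1+x^2)=2/(1+x^2)$, we get $J(p)=3$. We also have $p=(f_\gamma-\partial_\gamma f_\gamma)|_{\gamma=1}$ and $\int f_\gamma\,\rho_1(\cdot/u)=2\log(1+\gamma/u)$. Hence $\int p\,\rho_1(\cdot/u)=2\log(1+1/u)-2/(1+u)$, which is less than $\log4$ at $u=0.303$. So $\theta_1\le0.909$.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:ar}}
The inequality is Lemma~\ref{lem:conv}. Suppose that $p$ has finite entropy and is a convolution factor of the law of $Z$. Then $p$ is admissible, and
\begin{equation}\label{eq:rF}
I(V;V+E')=h(AE+Z)-h(E)=F(p).
\end{equation}
By Lemma~\ref{lem:code}, it thus suffices to show that the minimizer $p\propto we^{-\kappa\rho}$ is such a factor when $D$ is small.

\emph{Case 1.} We perturb the classical deconvolution of the Laplace kernel~\cite{Berger}. The density $q$ inherits the bounds in (S). So the derivatives of $\log w$ of orders $1$ to $2d$ are bounded, and
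\[
|\partial^\beta w(x)|\le C'w(0)e^{C'\|x\|_1},\qquad|\beta|\le2d,
\]
uniformly in $D$. As $D\to0$, we have $\kappa\to\infty$. Otherwise, along a sequence, $\log p$ would be uniformly Lipschitz and $p$ uniformly bounded, while $\int\|x\|_1p\to0$.

Let $k(x)=\frac\kappa2e^{-\kappa|x|}$. In one variable, in the sense of distributions,
\[
(1-\kappa^{-2}\partial^2)(ku)=u(0)\delta_0+k\,\big(2\kappa^{-1}\mathrm{sgn}(x)u'-\kappa^{-2}u''\big).
\]
Let $\mathcal L=\prod_{i=1}^d(1-\kappa^{-2}\partial_i^2)$ and $\tilde p(x)=w(0)^{-1}w(x)\prod_ik(x_i)$, a positive multiple of $p$. Applying the identity in each coordinate gives $\mathcal L\tilde p=\delta_0+\mu$, where $\mu$ is a signed measure with
\[
\|\mu\|_*:=\int e^{C\|x\|_1}d|\mu|=O(1/\kappa).
\]
Here $C$ is the constant in (S). The norm $\|\cdot\|_*$ is submultiplicative under convolution. So, for large $\kappa$, the Neumann series provides an inverse $\delta_0+\mu'$ of $\delta_0+\mu$, with $\|\mu'\|_*=O(1/\kappa)$.

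By (S), $\mathcal Lf_Z=f_Z\,(1+O(\kappa^{-2}))$ and $f_Z(x-y)\le e^{C\|y\|_1}f_Z(x)$. Hence
\[
Q=(\delta_0+\mu')*\mathcal Lf_Z=f_Z\,\big(1+O(1/\kappa)\big)
\]
uniformly, and $Q$ is positive for small $D$. Finally, $Q*\tilde p=(\delta_0+\mu')*f_Z*\mathcal L\tilde p=f_Z$. So $p$ is a factor of $f_Z$.

\emph{Case 2.} Write $A=a$ and scale so that $Z\sim f$. Lemma~\ref{lem:tails} with $\varepsilon=m=1/4$ gives
\begin{equation}\label{eq:var}
\int e^2p(e)\,de\le C\int|e|^{1/4}g(e)\,de\longrightarrow0 .
\end{equation}
By Property~\ref{pr:stable}-2, the function $b=\log(q/f)$ is then bounded uniformly in $D$. Since $\E\log f(y+Z)=-\log(\pi(4+y^2))$,
\[
w(e)=\frac{\exp\big((f*b)(ae)\big)}{\pi(4+a^2e^2)} .
\]
The function $f*b$ is analytic and uniformly bounded on the strip $|\mathrm{Im}\,y|\le1/2$. Shifting the contour gives $|\hat w(\xi)|\le Ce^{-|\xi|/(2|a|)}$.

The density $g$ is a Student density. We have $\hat g(\omega)=\phi_\kappa(D\omega)$, where $\phi_\kappa(u)$ is a positive multiple of $|u|^{\kappa-1/2}\mathsf K_{\kappa-1/2}(|u|)$ and $\mathsf K$ is the modified Bessel function. For $\kappa$ near $1$, the function $\log\phi_\kappa(u)$ is jointly continuous. Its derivative $-\mathsf K_{\kappa-3/2}/\mathsf K_{\kappa-1/2}$ is uniformly bounded on $u\ge1$. Therefore $\hat g(\omega-\xi)/\hat g(\omega)$ is at most $Ce^{CD|\xi|}$, and for fixed $\xi$ it tends to $1$ uniformly in $\omega$. Dominated convergence and $\int\hat w=2\pi w(0)$ give
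\[
\frac{\hat p(\omega)}{\hat g(\omega)}=\frac1{2\pi\int gw}\int\frac{\hat g(\omega-\xi)}{\hat g(\omega)}\,\hat w(\xi)\,d\xi\longrightarrow1
\]
uniformly in $\omega$. In particular, $|\hat p(\omega)|\ge e^{-|\omega|/4}/C$ for small $D$.

Put $v=1/\hat p-1$. By~\eqref{eq:var}, $\hat p'$ and $\hat p''$ tend to $0$ uniformly. So
\[
v(0)=0,\qquad |v|+|v'|+|v''|\le o(1)\,(1+|\omega|)e^{3|\omega|/4}.
\]
Thus $e^{-|\omega|}v$ is $C^1$, and both it and its second derivative tend to $0$ in $L^1$. Its inverse Fourier transform is real and bounded by $o(1)/(1+x^2)$. It follows that $\hat f/\hat p=e^{-|\omega|}(1+v)$ is the transform of a function $f\,(1+o(1))$, which is positive for small $D$. So $p$ is a factor of $f$.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:hr}}
Scale so that $s=1$, and write $\Lambda_a(e)=\Lambda(ae)$. The function $\mu=(1-e^{-\Lambda_a})\ell$ has integral $b=|a|^\alpha\beta_\alpha$. The inequality $\beta_\alpha<1/\alpha$ follows from~\eqref{eq:Jf}.

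Let $p\in\cP$ have finite entropy, and let $q$ be the density of $aE+Z$. Then
\[
h(q)=h(f)+\int p\Lambda_a-\KL(q\|f),\qquad h(p)\le h(f)+\log D-\KL(p\|f_D).
\]
Subtracting,
\begin{equation}\label{eq:star}
F(p)\ge\log\frac1D+\KL(p\|f_D)+\int p\Lambda_a-\KL(q\|f),\qquad\text{with equality if }s_\alpha(p)=D .
\end{equation}

\emph{Converse.} Let $p$ be a minimizer. By the Gibbs variational principle and Property~\ref{pr:stable}-2,
\[
\KL(p\|f_D)+\int p\Lambda_a\ \ge\ -\log\int f_De^{-\Lambda_a}\ \ge\ \int f_D(1-e^{-\Lambda_a})=bD^\alpha+o(D^\alpha).
\]
Let $N(y)$ be the norm of $f(\cdot-y)/f-1$ in $L^2(f)$. By Properties~\ref{pr:stable}, $N(y)\le C|y|$ for $|y|\le1$, and $N(y)\le C|y|^{(1+\alpha)/2}$ otherwise. Fix $m$ with $\alpha/2<m<\min\{\alpha,1\}$. Lemma~\ref{lem:tails} with $\varepsilon=\alpha/2$ gives $w(e)N(ae)\le C|e|^m$. By Minkowski's inequality,
\[
\KL(q\|f)\le\int\frac{(q-f)^2}f\le\Big(\int p(e)N(ae)\,de\Big)^2\le CD^{2m}=o(D^\alpha).
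\]
The lower bound now follows from~\eqref{eq:star} and Lemma~\ref{lem:conv}.

\emph{Achievability.} For small $\Delta$, let $p$ be the symmetric infinitely divisible law with L\'evy density $\Delta^\alpha e^{-\Lambda_a}\ell$ and no Gaussian part. This L\'evy density is at most $\ell$, so $p$ is a factor of $f$. With $\lambda=b\Delta^\alpha$,
\[
f_\Delta=e^{-\lambda}\sum_{j\ge0}\frac{\Delta^{j\alpha}}{j!}\,\mu^{*j}*p .
\]
Hence $p=e^\lambda rf_\Delta$ for a function $0\le r\le1$. Since $p\to\delta_0$ weakly, the series also shows that $\Delta^{-\alpha}f_\Delta(1-r)\to\mu$ in $L^1$. As $\Delta^{-\alpha}f_\Delta\to\ell$, we get $r\to e^{-\Lambda_a}$ locally in measure. Using $0\le-r\log r\le1-r$ and $\Delta^{-\alpha}p\le C\ell$ for domination,
\[
\Delta^{-\alpha}\int f_\Delta\,r\log r\to-\int\ell\Lambda_ae^{-\Lambda_a},
\qquad
\Delta^{-\alpha}\int p\Lambda_a\to\int\ell\Lambda_ae^{-\Lambda_a}.
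\]
Since $\KL(p\|f_\Delta)=\lambda+e^\lambda\int f_\Delta r\log r$, the two limits cancel and
\begin{equation}\label{eq:temp}
\KL(p\|f_\Delta)+\int p\Lambda_a=\lambda+o(\lambda).
\end{equation}

It remains to replace $\Delta$ by $D=s_\alpha(p)$. We have $|p-f_\Delta|\le Cf_\Delta$ and $\|p-f_\Delta\|_1=O(\lambda)$. Since $\int f\rho_\alpha^4<\infty$, H\"older's inequality gives $\int p\,\rho_\alpha(\cdot/\Delta)=c_\alpha+O(\lambda^{3/4})$. By Property~\ref{pr:stable}-3, the derivative of $\eta\mapsto\int p\,\rho_\alpha(e^{-\eta}\cdot/\Delta)$ is $-1+O(\lambda+|\eta|)$. So $\eta=\log(D/\Delta)$ is $O(\lambda^{3/4})$, and
\[
\KL(p\|f_D)-\KL(p\|f_\Delta)=\KL(f_\Delta\|f_D)+\int(p-f_\Delta)\log\frac{f_\Delta}{f_D}=O(\eta^2+\lambda|\eta|)=o(\lambda).
\]
With~\eqref{eq:temp} and the equality case of~\eqref{eq:star}, this gives $F(p)\le\log(1/D)+bD^\alpha+o(D^\alpha)$. The law $p$ is weakly continuous in $\Delta$ and dominated by $Cf_\Delta$. So $D$ is continuous in $\Delta$ and takes every small value. Lemma~\ref{lem:code} and~\eqref{eq:rF} complete the proof.\hfill$\square$

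\end{document}
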